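# Follow the Suffix: A Short Proof of the Kripke Structure Theorem for Consistent Belief Databases

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A belief database records what users believe about data and about each other's beliefs. A default rule extends its finitely many statements to belief paths of arbitrary length. Gatterbauer, Balazinska, Khoussainova, and Suciu showed that a finite *canonical Kripke structure* captures this extension. They also showed that it can be built with unit-cost hashing in time $O(m^d n)$, for $n$ statements, $m$ users, and nesting depth $d$.

We give a short, self-contained proof of both claims. It consists of one recurrence for belief worlds, one induction on words familiar from string matching, and a direct count. The count also shows that the construction takes polynomial time even when the depth is unbounded. We make explicit two conditions without which the theorem is false: the database must be consistent, and negative beliefs must be read in the same way in the database and in the Kripke structure. The proof covers both readings used in the original paper.

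## 1. INTRODUCTION

People who curate a database together do not always agree on its content. *Belief databases* [2] let them record their disagreements, including nested ones such as "Bob believes that Alice believes this tuple." To spare users from confirming every entry, the model makes the *message board assumption*: each user accepts each statement unless this would cause a conflict. Since the rule also applies to its own conclusions, a finite database usually has an infinite theory.

The main theorem of [2] (Theorem 17 there) makes this theory usable by encoding it in a finite Kripke structure. The proof in [2, App. B.3], the only one we know of, builds a sequence of infinite Kripke trees. It establishes isomorphisms between subtrees, then repeatedly prunes subtrees and redirects edges while preserving the theory. A second construction gives the running time.

We need none of these intermediate structures. Both parts of the theorem follow once we know that *the world at a belief path is its explicit content, plus everything compatible with that content in the world obtained by dropping the path's first user*. Leading users can then be dropped until a state of the Kripke structure remains, and the edges of the structure lead to exactly that state.

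We proceed as follows:

- We illustrate the argument on a small example (Sect. 2).
- We recall the model and fix the meaning of entailment (Sect. 3).
- We state two lemmas and the theorem, and show why its conditions are needed (Sect. 4).

Section 5 credits earlier work and Sect. 6 concludes. Appendix B contains the complete proof, which relies on no outside result.

## 2. MOTIVATING EXAMPLE

Alice ($a$), Bob ($b$), and Carol ($c$) share a table of bird sightings, as in [2]. The tuples *crow* and *raven* describe the same sighting and therefore share a key. The tuple *feather* has a different key. The table reports a crow. Bob believes that the bird was a raven, and also that Alice believes a black feather was found:

$$D=\{\,\mathit{crow}^+,\ \ \Box_b\,\mathit{raven}^+,\ \ \Box_{ba}\,\mathit{feather}^+\,\}.$$

Alice has said nothing, so she inherits the crow. Bob's raven blocks it. Bob's view of Alice consists of the feather and of the crow that Alice inherited. Figure 1 shows the resulting structure.

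| State | World | $a$-edge | $b$-edge | $c$-edge |
|---|---|---|---|---|
| $\varepsilon$ | $\mathit{crow}^+$ | $\varepsilon$ | $b$ | $\varepsilon$ |
| $b$ | $\mathit{raven}^+$ | $ba$ | none | $\varepsilon$ |
| $ba$ | $\mathit{crow}^+,\ \mathit{feather}^+$ | none | $b$ | $\varepsilon$ |

**Figure 1: States, worlds, and edges for the example.**

What does Carol believe that Bob believes that Alice believes? Nothing is stated at the path $cba$, so its world is a copy of the world at $ba$. Following the edges $c,b,a$ from the root also ends at $ba$. The theorem says that these two procedures always agree.

## 3. FORMAL SETUP

The model is that of [2], except that we write a world as one set of signed tuples instead of a pair of sets.

### 3.1 Belief worlds

Fix a relational schema in which every relation has a key. Two distinct tuples are *rivals* if they belong to the same relation and have the same key value. A *signed tuple* is $t^+$ or $t^-$ for a tuple $t$.

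DEFINITION 1 (BELIEF WORLD). *A* belief world *is a set $W$ of signed tuples. Its* instances *are the rival-free sets of tuples that contain every $t$ with $t^+\in W$ and no $t$ with $t^-\in W$. The world is* consistent *if it has an instance. It* entails *$t^+$ if $t$ lies in all its instances, and $t^-$ if $t$ lies in none.*

A *conflict* is a pair $\{t^+,t^-\}$, or a pair $\{t_1^+,t_2^+\}$ where $t_1$ and $t_2$ are rivals. A world is consistent iff it contains no conflict: a conflict excludes every instance, and without one the positive tuples form an instance.

DEFINITION 2 (OVERRIDING UNION [2, 3]). *For worlds $A$ and $B$,*

$$A\triangleright B=A\cup\{x\in B\mid x\text{ conflicts with no element of }A\}.$$

If $A$ and $B$ are consistent, then so is $A\triangleright B$, because there is no conflict inside either set and the definition excludes conflicts between them.

### 3.2 Belief databases

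Let $U=\{1,\dots,m\}$ be the set of users. A *belief path* is a word over $U$ in which adjacent letters differ. Its length is its *depth*, and $\varepsilon$ is the empty path. A *belief statement* is an expression $\Box_w x$ with $w$ a belief path and $x$ a signed tuple. We identify $\Box_\varepsilon x$ with $x$, and $\Box_i\Box_w x$ with $\Box_{iw}x$.

A set $S$ of belief statements has a world $S_w=\{x\mid \Box_w x\in S\}$ at each path $w$. It is *consistent* if all these worlds are. A *belief database* $D$ is a finite set of belief statements.

DEFINITION 3 (THEORY). *The* theory *of $D$ is $\bar D=\bigcup_{k\ge0}D^{(k)}$. Here $D^{(0)}=D$, and $D^{(k+1)}$ adds to $D^{(k)}$ every belief statement $\Box_i\varphi$ such that $i\in U$, $\varphi\in D^{(k)}$, and $D^{(k)}\cup\{\Box_i\varphi\}$ is consistent.*

### 3.3 Entailment

There are two readings of "$x$ holds in $W$" in [2]. In the *stated reading* it means $x\in W$. In the *entailed reading* it means that $W$ entails $x$. Fix either one, and define

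$$D\models\Box_w x\quad\text{iff}\quad x\text{ holds in }\bar D_w .$$

The stated reading gives Definition 12 of [2]. The entailed reading is the one used for query answering in [2, Sect. 5.2].

## 4. CANONICAL KRIPKE STRUCTURE

A *rooted Kripke structure* $K$ has a finite set of states, a world at each state, a set of directed $i$-edges for each user $i$, and a root. A state satisfies $x$ if $x$ holds in its world. It satisfies $\Box_i\varphi$ if all its $i$-successors satisfy $\varphi$. We write $K\models\varphi$ if the root satisfies $\varphi$. Thus $K\models\Box_w x$ iff $x$ holds at the end of every walk from the root labeled $w$.

The *states of $D$* are $\varepsilon$ and all prefixes of belief paths occurring in $D$. For a belief path $w$, the *deepest suffix state* $dss(w)$ is the longest suffix of $w$ that is a state.

DEFINITION 4 (CANONICAL KRIPKE STRUCTURE [2]). *The structure $K(D)$ has the states of $D$, the root $\varepsilon$, and the world $\bar D_v$ at each state $v$. If $vi$ is a belief path, then $v$ has a single $i$-edge, which leads to $dss(vi)$. Otherwise $v$ has no $i$-edge.*

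### 4.1 The theorem

The first lemma describes the worlds, and the second describes the edges.

LEMMA 5 (INHERITANCE). *If $D$ is consistent, then $\bar D$ is consistent, $\bar D_\varepsilon=D_\varepsilon$, and for every belief path $iw$ with $i\in U$,*

$$\bar D_{iw}=D_{iw}\triangleright\bar D_w .$$

LEMMA 6 (WALKS). *Every belief path $w$ labels exactly one walk from the root of $K(D)$, and this walk ends at $dss(w)$.*

For running times we use the cost model of [2], in which handling a tuple or accessing a hash table takes unit time. If all statements have depth $0$, then $K(D)$ has one state with a loop for every user, and we record these as one loop marked "all users." (Listing them separately would cost any algorithm $m$ steps.)

THEOREM 7 (CANONICAL KRIPKE STRUCTURE). *Let $D$ be a consistent belief database.*

*(1) For every belief path $w$, the walk from the root labeled $w$ ends in a state whose world is $\bar D_w$. Hence, with either reading used on both sides, $D\models\varphi$ iff $K(D)\models\varphi$ for every belief statement $\varphi$.*

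*(2) If $D$ has $n\ge1$ statements and maximum depth $d$, then $K(D)$ can be computed in time $O(m^d n)$. For $d\ge1$, the same algorithm also runs in time $O(n^2d+nmd^3)$.*

The constants in (2) are independent of $m$, $n$, and $d$. The proofs are in Appendix B.

### 4.2 Discussion

The statement in [2] mentions neither consistency nor the choice of reading. Both are needed.

**Consistency.** For $D=\{t^+,t^-\}$, Definition 3 adds nothing, so $\bar D_i=\emptyset$ for every user $i$. But the $i$-edge of $K(D)$ loops at the root. Under either reading, $K(D)\models\Box_i t^+$ while $D\not\models\Box_i t^+$.

**One reading on both sides.** Taken literally, [2] uses the stated reading for $D$ and the entailed reading for $K(D)$. The equivalence then fails in Fig. 1: Bob's world entails $\mathit{crow}^-$, but $\Box_b\,\mathit{crow}^-\notin\bar D$.

Because Theorem 7 identifies the worlds themselves, it settles this mixed case too. A consistent world $W$ entails $t^+$ iff $t^+\in W$, since its positive tuples form an instance. It entails $t^-$ iff $W\cup\{t^+\}$ is inconsistent, that is, iff $W$ contains $t^-$ or a positive rival of $t$. So the mixed equivalence fails exactly for the statements $\Box_w t^-$ where $\bar D_w$ contains a positive rival of $t$ but does not contain $t^-$. Such beliefs are called *unstated negatives* in [2].

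## 5. RELATED WORK

The model, the structure $K(D)$, and the theorem are due to Gatterbauer et al. [2]. Several ingredients of our proof also appear there. Step (1c) of their proof observes that worlds outside the states are copies of shallower worlds. Steps (2a) and (2b) compute worlds by overriding unions along suffixes, and our algorithm is essentially theirs. The consistency of $\bar D$ is their Lemma 11, and their Sect. 5.4 bounds the number of states by counting prefixes.

Our proof differs in three ways. (i) It derives the recurrence and the consistency of $\bar D$ together, directly from the definition of the theory. (ii) It uses that recurrence for correctness as well as for the algorithm, so that one induction on a word replaces the infinite trees, their isomorphisms, and the repeated pruning. (iii) It counts edges only at the states that exist. The count in [2] is made for the complete tree of depth $d$, and its last step uses $n\ge m(m-1)^{d-1}$ and an inequality stated for certain ranges of $m\ge3$ and $d$. We need neither.

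The overriding union is defined formally, under the name *preferred union*, in the work of Gatterbauer and Suciu on *trust mappings* [3, Def. 3.2]. That paper also expresses consistency through pairwise conflicts.

Lemma 6 comes from *string matching*. Take the belief paths of $D$ as keywords. The graph of $K(D)$ is then the deterministic automaton of Aho and Corasick [1], without the transitions that repeat a state's last letter. Lemma 6 is the classical invariant of that automaton, which has also been formalized in Isabelle [4]. We include the standard argument and check that the missing transitions are never needed.

## 6. CONCLUSIONS

In a consistent belief database, the world at a path depends only on the path's deepest suffix state, and the canonical Kripke structure is the string matching automaton that finds this state. This proves the structure correct. The recurrence behind the first fact also computes its worlds, within the original time bound and in time polynomial in $n$, $m$, and $d$.

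# APPENDIX

## A. NOMENCLATURE

| Symbol | Meaning |
|---|---|
| $i$ | a user |
| $u,v,w$ | belief paths |
| $x$ | a signed tuple |
| $D_w,\ D^{(k)}_w,\ \bar D_w$ | world at $w$ in the database, at stage $k$, and in the theory |
| $A\triangleright B$ | $A$ plus the elements of $B$ that conflict with nothing in $A$ |
| $dss(w)$ | longest suffix of $w$ that is a state |
| $m,\ n,\ N$ | numbers of users, statements, and states |
| $d$ | maximum depth of a path in $D$ |

## B. PROOFS

### B.1 Proof of Lemma 5

LEMMA 5 (INHERITANCE). *If $D$ is consistent, then $\bar D$ is consistent, $\bar D_\varepsilon=D_\varepsilon$, and $\bar D_{iw}=D_{iw}\triangleright\bar D_w$ for every belief path $iw$.*

PROOF. (1) Nothing is ever added at $\varepsilon$, so $\bar D_\varepsilon=D_\varepsilon$. Suppose that $D^{(k)}$ is consistent. Adding $\Box_{iw}x$ keeps it consistent iff $x$ conflicts with nothing in $D^{(k)}_{iw}$. Definition 3 therefore says

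$$D^{(k+1)}_{iw}=D^{(k)}_{iw}\triangleright D^{(k)}_w, \tag{$*$}$$

so $D^{(k+1)}$ is consistent too. By induction, all stages are consistent and $(*)$ holds for all $k$. The stages increase, so both members of a conflict in $\bar D$ would appear at a common stage. Hence $\bar D$ is consistent.

(2) Let $X=D_{iw}\triangleright\bar D_w$, which is consistent by (1). By $(*)$, anything added at $iw$ comes from $\bar D_w$ and conflicts with nothing in $D_{iw}$. Thus $\bar D_{iw}\subseteq X$.

Conversely, let $x\in X$. If $x\in D_{iw}$, then $x\in\bar D_{iw}$. Otherwise $x\in D^{(k)}_w$ for some $k$. Since $D^{(k)}_{iw}\subseteq\bar D_{iw}\subseteq X$ and $X$ is consistent, $x$ conflicts with nothing in $D^{(k)}_{iw}$. So $(*)$ gives $x\in D^{(k+1)}_{iw}\subseteq\bar D_{iw}$. □

### B.2 Proof of Lemma 6

LEMMA 6 (WALKS). *Every belief path $w$ labels exactly one walk from the root of $K(D)$, and this walk ends at $dss(w)$.*

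PROOF. The claim holds for $\varepsilon$. Assume it for $w$, let $wi$ be a belief path, and put $v=dss(w)$. The word $vi$ is a suffix of $wi$ and hence a belief path. So the walk extends in exactly one way, to $dss(vi)$.

Any nonempty state that is a suffix of $wi$ has the form $ui$, with $u$ a suffix of $w$. Prefixes of states are states, so $u$ is a state, and by the maximality of $v$ it is a suffix of $v$. Thus $wi$ and $vi$ have the same states among their suffixes, and $dss(vi)=dss(wi)$. □

### B.3 Proof of Theorem 7

THEOREM 7 (CANONICAL KRIPKE STRUCTURE). *Let $D$ be consistent. (1) The walk from the root labeled by a belief path $w$ ends in a state with world $\bar D_w$. Hence $D\models\varphi$ iff $K(D)\models\varphi$, with either reading used on both sides. (2) For $n\ge1$, $K(D)$ can be computed in time $O(m^dn)$. For $d\ge1$, the time is also $O(n^2d+nmd^3)$.*

PROOF. (1) If a belief path $iu$ is not a state, then $D_{iu}=\emptyset$, and Lemma 5 gives $\bar D_{iu}=\bar D_u$. Dropping first letters of $w$ until a state remains therefore shows

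$$\bar D_w=\bar D_{dss(w)}. \tag{$**$}$$

By Lemma 6, the unique walk labeled $w$ ends at $dss(w)$, whose world is $\bar D_w$ by $(**)$. So $K(D)\models\Box_w x$ and $D\models\Box_w x$ both say that $x$ holds in $\bar D_w$.

(2) If $d=0$, output the root with its loop and the world $D_\varepsilon$, in time $O(n)$. Now let $d\ge1$, and let $N$ be the number of states.

*States.* Insert the paths of $D$ into a trie, storing $D_v$ at node $v$. The nodes are the states. This takes time $O(nd)$.

*Edges.* For a path of depth at most $d+1$, find its deepest suffix state by looking up each of its suffixes in the trie, in time $O(d^2)$. All edges together take time $O(Nmd^2)$.

*Worlds.* Start with $\bar D_\varepsilon=D_\varepsilon$ and visit the other states $iw$ in order of depth. By Lemma 5 and $(**)$,

$$\bar D_{iw}=D_{iw}\triangleright\bar D_{dss(w)},$$

where $dss(w)$ is shallower than $iw$ and is found in time $O(d^2)$. Every world has at most $n$ elements, since Definition 3 only copies signed tuples that occur in $D$. Hash $D_{iw}$ by signed tuple, and its positive tuples also by relation and key. Each conflict test then takes constant time, so the union takes time $O(n)$.

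*Total.* The time is $O(nd+Nmd^2+Nn)$. Each statement contributes at most $d$ nonempty prefixes, so $N\le1+nd\le2nd$. The time is therefore

$$O(nmd^3+Nn),$$

which is $O(nmd^3+n^2d)$. It is also $O(m^dn)$, because $N\le2m^d$ and $md^3\le8m^d$. For $m\ge2$, these two inequalities follow from $N\le1+m+\dots+m^d$ and $d^3\le8\cdot2^{d-1}$. For $m=1$, they hold because $d=1$ and $N=2$. □
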